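# THE NUMBER OF LIMITS NEEDED FOR THE ITERATES OF A MODIFIED HALPERN-TYPE PROCESS WITH COUNTABLY MANY MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the modified Halpern-type process of Cholamjiak and Suantai uses a whole countable family of closed relatively quasi-nonexpansive mappings. We determine how many successive limits are needed, in the worst case, to obtain its iterates from finite subfamilies. Assume that the space is uniformly convex and uniformly smooth, that a common solution exists, and that the Halpern weights $\alpha_k$ lie in $[0,1)$. Then $x_{n+1}$ needs at most $1+\#\{2\le k\le n:\alpha_k=0\}$ limits for equicontinuous families, and at most $n$ limits for families of continuous mappings. For all such weights, these numbers are optimal, already for metric projections in $\mathbb R^3$ and for mappings of $\mathbb R$, respectively. For closed mappings in $\ell^2$ and $n\ge2$, no finite number suffices, although the solution itself needs at most one limit. As applications, we characterize the weights for which every equicontinuous family may be truncated, and we give a computable planar problem with zero weights for which $x_{n+1}$ has the degree of the $n$-th Turing jump.

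*2020 Mathematics Subject Classification.* 47H09, 47J26, 03D78.

*Key words and phrases.* Halpern-type iteration process; shrinking projection; countable family; equilibrium problem; solvability complexity index.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space and let $T:C\to C$ be nonexpansive. Halpern [7] approximated a fixed point of $T$ by averaging $Tx_n$ with a fixed anchor, which receives the weight $\alpha_n$. Martinez-Yanes and Xu [13] combined this step with a projection onto an intersection of half-spaces. Qin et al. [16] gave a Banach space version based on the shrinking projection method of Takahashi, Takeuchi and Kubota [19].

Cholamjiak and Suantai [5] extended the latter process to a bifunction $f$ and a family $\{T_i\}_{i=1}^\infty$ of closed relatively quasi-nonexpansive mappings in a uniformly convex and uniformly smooth Banach space. Starting from $x_1\in C_1=C$, they put

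$$
\begin{cases}
y_{n,i}=J^{-1}\big(\alpha_nJx_1+(1-\alpha_n)JT_ix_n\big),\\
u_{n,i}\in C,\quad f(u_{n,i},y)+\frac1{r_n}\langle y-u_{n,i},Ju_{n,i}-Jy_{n,i}\rangle\ge0\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:\ \sup_{i\ge1}\phi(z,u_{n,i})\le\alpha_n\phi(z,x_1)+(1-\alpha_n)\phi(z,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_1 .
\end{cases}\tag{1.1}
$$

The notation is recalled in Section 2. They showed that $x_n\to\Pi_Fx_1$ if $F=\bigcap_iF(T_i)\cap EP(f)$ is nonempty, $\alpha_n\to0$ and $\inf_nr_n>0$.

A supremum over a whole family also occurs in the method of Kimura and Takahashi [12]. It makes every step infinite. Deng [6] avoided this difficulty by choosing the indices one at a time, which produces a different sequence. To follow (1.1) itself, one would naturally keep only $T_1,\dots,T_N$ for a large $N$.

**Question 1.** Do the iterates of the truncated process converge to those of (1.1) as $N\to\infty$?

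We call the inequality that $T_i$ contributes to $C_{n+1}$ its *cut* at step $n$. In a Hilbert space, with $f\equiv0$ and $\alpha_n<1$, expanding $\|z-y_{n,i}\|^2$ shows that the cut is

$$\|z-T_ix_n\|^2\le\|z-x_n\|^2+\alpha_n\|x_1-T_ix_n\|^2.\tag{1.2}$$

Thus the Halpern term only weakens the cut. Moreover, the convergence theorem allows $\alpha_n\equiv0$.

**Question 2.** Is anything gained by taking $\alpha_n>0$?

When one passage to the limit fails, several successive limits may succeed. The least number required is the solvability complexity index of Hansen [8] and Ben-Artzi et al. [2].

**Question 3.** How many limits are needed to obtain $x_{n+1}$ from finite subfamilies, by any method whatever?

We answer these questions for weights in $[0,1)$. Put

$$m_n=1+\#\{k:\ 2\le k\le n,\ \alpha_k=0\}.$$

Theorems 3.3 and 3.5 give the following worst-case numbers for the families allowed in (1.1), with $F\ne\emptyset$.

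| Mappings | Limits needed for $x_{n+1}$ | The worst case occurs for |
|---|---|---|
| equicontinuous | $m_n$ | metric projections in $\mathbb R^3$ |
| continuous | $n$ | mappings of $\mathbb R$ |
| closed, $n\ge2$ | no finite number | mappings of $\ell^2$ |

In all three cases $\Pi_Fx_1$ needs at most one limit. Hence the iterates can be strictly harder to obtain than the point they approximate.

The first row answers Question 2: after the first step, each zero weight costs exactly one further limit. It also leads to the answer to Question 1. Truncation works for all equicontinuous families if and only if $\alpha_k>0$ for every $k\ge2$ (Theorem 4.1).

The closest work on computability known to us is that of Neumann [14]. He classified the problems of finding a fixed point of one nonexpansive mapping and of finding rates of convergence for Halpern and Mann iterations. In that setting the individual iterates are computable from the data. We know of no earlier study of the questions above.

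## 2. Preliminaries and lemmas

Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space, and $C\subset E$ is nonempty, closed and convex. The normalized duality mapping $J$ and its inverse are uniformly continuous on bounded sets. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only if $x=y$. For a nonempty closed convex set $D$, the generalized projection $\Pi_Dx$ is the unique minimizer of $\phi(\cdot,x)$ on $D$. In a Hilbert space it is the metric projection $P_Dx$.

A mapping $T:C\to C$ is *closed* if its graph is closed. It is *relatively quasi-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$ and $x\in C$. If $T$ has both properties, $F(T)$ is closed and convex [15]. A mapping $S$ is of *firmly nonexpansive type* if

$$\langle Sx-Sy,JSx-JSy\rangle\le\langle Sx-Sy,Jx-Jy\rangle\quad\text{for all }x,y.$$

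As in [5], the bifunction $f:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

We write $EP(f)=\{x\in C:f(x,y)\ge0\ \forall y\in C\}$.

**Lemma 2.1** (Kamimura and Takahashi [10]). *If $\phi(v_j,w_j)\to0$ and one of the two sequences is bounded, then $\|v_j-w_j\|\to0$.*

**Lemma 2.2** (Alber [1]). *For a nonempty closed convex set $D$, $z\in D$ and $x\in E$, we have $\phi(z,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(z,x)$.*

**Lemma 2.3** (Blum and Oettli [3], Takahashi and Zembayashi [20]). *Let $r>0$. For each $x\in E$ there is a unique $Rx\in C$ such that*

$$f(Rx,y)+\tfrac1r\langle y-Rx,JRx-Jx\rangle\ge0\quad\forall y\in C.$$

*The mapping $R$ is of firmly nonexpansive type, $F(R)=EP(f)$ is closed and convex, and $\phi(p,Rx)+\phi(Rx,x)\le\phi(p,x)$ for $p\in EP(f)$.*

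We write $R_k$ for this mapping when $r=r_k$. The next two facts are standard; for the second, compare [9].

**Lemma 2.4.** *A family of mappings of firmly nonexpansive type with a common fixed point is uniformly bounded and uniformly equicontinuous on bounded sets.*

*Proof.* Each member $S$ satisfies $\phi(Sx,Sy)+\phi(Sy,Sx)\le2\|Sx-Sy\|\,\|Jx-Jy\|$. Taking the fixed point as $y$ gives the uniform bound. Equicontinuity then follows from Lemma 2.1 and the uniform continuity of $J$ on bounded sets. □

**Lemma 2.5.** *Let $D$ be nonempty, closed and convex. If $\limsup_j\phi(v_j,x)\le\phi(\Pi_Dx,x)$ and all weak subsequential limits of $\{v_j\}$ lie in $D$, then $v_j\to\Pi_Dx$.*

*Proof.* The sequence is bounded. By weak lower semicontinuity of $\phi(\cdot,x)$, it converges weakly to $\Pi_Dx$. The hypothesis now gives $\limsup_j\|v_j\|\le\|\Pi_Dx\|$, and uniform convexity applies. □

Fix $E$, $C$, $f$, $x_1\in C$, $\{\alpha_k\}\subset[0,1)$ and $\{r_k\}\subset(0,\infty)$. A family $\mathcal T=\{T_i\}_{i=1}^\infty$ is *admissible* if its members are closed relatively quasi-nonexpansive self-mappings of $C$ and $F\ne\emptyset$. It is *equicontinuous* if $\sup_i\|T_iv-T_ix\|\to0$ as $v\to x$, for each $x\in C$.

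**Definition 2.6.** Let $\Omega$ be a class of admissible families. A mapping $\Gamma:\Omega\to E$ is *finitary* if for each $\mathcal T\in\Omega$ there is $N$ such that $\Gamma(\mathcal T')=\Gamma(\mathcal T)$ whenever $\mathcal T'\in\Omega$ has the same first $N$ members as $\mathcal T$. A mapping $\Xi:\Omega\to E$ *needs at most $m$ limits* if there are finitary mappings $\Gamma_{M_1,\dots,M_m}$ such that

$$\Xi(\mathcal T)=\lim_{M_m\to\infty}\cdots\lim_{M_1\to\infty}\Gamma_{M_1,\dots,M_m}(\mathcal T)\quad\forall\mathcal T\in\Omega,$$

where all limits exist in norm. For $m=0$ this means that $\Xi$ is finitary.

This is the notion of a tower of algorithms [2], with a whole mapping $T_i$ as one piece of information. A finitary mapping may choose finitely many $T_i$ adaptively and perform any operations on them.

Let $\mathbb K=\{0,1\}^{\mathbb N}$ be the Cantor space, where $\mathbb N=\{1,2,\dots\}$. Its open sets form the class $\mathbf\Sigma^0_1$. Complements of $\mathbf\Sigma^0_m$ sets form $\mathbf\Pi^0_m$, and countable unions of $\mathbf\Pi^0_m$ sets form $\mathbf\Sigma^0_{m+1}$.

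**Lemma 2.7** (see Kechris [11, Theorems 22.4 and 13.7]).

1. *For each $m\ge1$, some $\mathbf\Sigma^0_m$ subset of $\mathbb K$ is not $\mathbf\Pi^0_m$. Some Borel subset of $\mathbb K$ is not $\mathbf\Pi^0_m$ for any finite $m$.*
2. *Every Borel subset of $\mathbb R$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous bijection.*

The next two lemmas express the classical link between iterated limits and Borel classes; see [4, 11].

**Lemma 2.8.** *Let $\mathcal T^\beta\in\Omega$ for $\beta\in\mathbb K$, where each $T_i^\beta$ depends on finitely many digits of $\beta$. If $\Xi$ needs at most $m-1$ limits, then $\{\beta:\Xi(\mathcal T^\beta)\in D\}$ is $\mathbf\Pi^0_m$ for every closed $D\subset E$.*

*Proof.* A finitary mapping is locally constant as a function of $\beta$. This settles $m=1$. If $g_N\to g$ pointwise, then

$$g^{-1}(D)=\bigcap_{j}\bigcup_{N\ge j}\{\beta:\operatorname{dist}(g_N(\beta),D)<1/j\},$$

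which gives the inductive step. □

Fix a bijection $\pi:\mathbb N^2\to\mathbb N$. Define $Q:\mathbb K\to\mathbb K$ by letting $(Q\beta)(e)=1$ exactly when $\beta(\pi(e,j))=0$ for some $j$.

**Lemma 2.9.** *For $m\ge1$, the set $A_m=\{\beta:(Q^m\beta)(1)=1\}$ is not $\mathbf\Pi^0_m$.*

*Proof.* Let $\mathbf\Sigma^0_0$ denote the clopen sets. We claim that for any $\mathbf\Sigma^0_m$ sets $B_1,B_2,\dots$ there is a continuous $g:\mathbb K\to\mathbb K$ such that $(Q^mg(\beta))(e)=1$ exactly when $\beta\in B_e$. This is clear for $m=0$. For $m\ge1$, write $B_e=\bigcup_j(\mathbb K\setminus B'_{\pi(e,j)})$ with $\mathbf\Sigma^0_{m-1}$ sets $B'_i$, and apply the inductive hypothesis to these sets.

Thus every $\mathbf\Sigma^0_m$ set is a continuous preimage of $A_m$. Now use Lemma 2.7(1). □

## 3. Main results

We first prove the upper bounds. Let $\mathcal T$ be admissible. For $x\in C$ and $z\in E$, put

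$$y_{k,i}(x)=J^{-1}\big(\alpha_kJx_1+(1-\alpha_k)JT_ix\big),$$

$$g_{k,i}(z,x)=\phi\big(z,R_ky_{k,i}(x)\big)-\alpha_k\phi(z,x_1)-(1-\alpha_k)\phi(z,x).$$

The function $g_{k,i}(\cdot,x)$ is continuous and affine, and the cut of $T_i$ at step $k$ is $g_{k,i}(z,x_k)\le0$. The following lemma shows that a positive weight gives a Slater condition, uniformly in $i$.

**Lemma 3.1.** *Let $p\in F$ and $x\in C$.*

1. *$g_{k,i}(p,x)\le0$ for all $k$ and $i$.*
2. *If $\alpha_k>0$ and $\phi(p,x)<\phi(p,x_1)$, then $\sup_ig_{k,i}(p,x)<0$.*
3. *If $x_1\notin F$, then $x_k\ne x_1$ for all $k\ge2$.*

*Proof.* Write $y_i=y_{k,i}(x)$. Expanding $\phi$ gives

$$\phi(p,y_i)=\alpha_k\big[\phi(p,x_1)-\phi(y_i,x_1)\big]+(1-\alpha_k)\big[\phi(p,T_ix)-\phi(y_i,T_ix)\big].$$

By Lemma 2.3 and $\phi(p,T_ix)\le\phi(p,x)$, we obtain

$$g_{k,i}(p,x)\le-\alpha_k\phi(y_i,x_1)-(1-\alpha_k)\phi(y_i,T_ix)-\phi(R_ky_i,y_i).\tag{3.1}$$

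This proves (1).

If the supremum in (2) were zero, (3.1) and Lemma 2.1 would give indices $i_j$ with $y_{i_j}\to x_1$ and $T_{i_j}x\to x_1$. Then $\phi(p,x_1)=\lim_j\phi(p,T_{i_j}x)\le\phi(p,x)$, a contradiction.

Finally, suppose that $x_k=x_1$ for some $k\ge2$, and take $y_i=y_{1,i}(x_1)$. Since $x_1\in C_2$, we have $\phi(x_1,R_1y_i)\le0$. Hence $R_1y_i=x_1$ and $g_{1,i}(p,x_1)=0$. By (3.1), $T_ix_1=y_i=R_1y_i=x_1$ for all $i$. Thus $x_1\in F$. □

A *schedule* is a list $\nu=(N_k,\varepsilon_k)_{k=1}^n$ with $N_k\in\mathbb N\cup\{\infty\}$ and $\varepsilon_k\ge0$. It defines a process by $C^\nu_1=C$, $x^\nu_1=x_1$ and

$$C^\nu_{k+1}=\{z\in C^\nu_k:\ g_{k,i}(z,x^\nu_k)\le\varepsilon_k\ \ \forall i\le N_k\},\qquad x^\nu_{k+1}=\Pi_{C^\nu_{k+1}}x_1 .$$

These sets are closed and convex and contain $F$. The constant schedule $(\infty,0)$ gives (1.1). The next proof uses the familiar principle that a Slater point makes a system of inequalities stable [17].

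**Lemma 3.2.** *Let $\nu=(N_k,\varepsilon_k)$ and $\nu^j=(N^j_k,\varepsilon^j_k)$ be schedules of length $n$ such that $N_k\ge N^j_k\to N_k$ and $\varepsilon_k\le\varepsilon^j_k\to\varepsilon_k$ as $j\to\infty$. Assume that each $k\le n$ satisfies one of the following:*

- (I) *$x^{\nu^j}_k=x^\nu_k$ for all $j$;*
- (II) *$N_k<\infty$, $\varepsilon_k>0$, and every $T_i$ is continuous;*
- (III) *$\alpha_k>0$, $x^\nu_k\ne x_1$, and $\mathcal T$ is equicontinuous.*

*Then $x^{\nu^j}_{n+1}\to x^\nu_{n+1}$.*

*Proof.* By induction on $n$, we may assume that $x^{\nu^j}_k\to x^\nu_k$ for $k\le n$. Put $v_j=x^{\nu^j}_{n+1}$ and $v=x^\nu_{n+1}$, and fix $p\in F$.

**Step 1.** Show that, for each $k\le n$ and uniformly for $z$ in bounded sets,

$$\sup_{i\le N_k}\big|g_{k,i}(z,x^{\nu^j}_k)-g_{k,i}(z,x^\nu_k)\big|\to0.\tag{3.2}$$

In all three cases, $\sup_{i\le N_k}\|T_ix^{\nu^j}_k-T_ix^\nu_k\|\to0$. These points lie in one bounded set, because $\phi(p,T_ix)\le\phi(p,x)$. The mappings $J$, $J^{-1}$ and $R_k$ are bounded and uniformly continuous on bounded sets, the last by Lemma 2.4. This gives (3.2).

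**Step 2.** Show that $\limsup_j\phi(v_j,x_1)\le\phi(v,x_1)$.

Let $0<t<1$ and $z_t=(1-t)v+tp\in C^\nu_{n+1}$. In case (I), $z_t$ satisfies the inequalities of $\nu^j$ at step $k$, since they follow from those of $\nu$.

In the other two cases there is $\eta>0$ such that $g_{k,i}(p,x^\nu_k)\le\varepsilon_k-\eta$ for all $i$. In case (II) this follows from Lemma 3.1(1). In case (III) it follows from Lemma 3.1(2), since Lemma 2.2 gives $\phi(p,x_k^\nu)<\phi(p,x_1)$. Therefore $g_{k,i}(z_t,x^\nu_k)\le\varepsilon_k-t\eta$ for $i\le N_k$.

By (3.2), $z_t\in C^{\nu^j}_{n+1}$ for large $j$, and then $\phi(v_j,x_1)\le\phi(z_t,x_1)$. Let $j\to\infty$ and then $t\downarrow0$.

**Step 3.** Show that $v_j\to v$.

By Step 2, $\{v_j\}$ is bounded. Fix $k\le n$ and an integer $i\le N_k$. For large $j$ we have $g_{k,i}(v_j,x^{\nu^j}_k)\le\varepsilon^j_k$. By (3.2), every weak subsequential limit $w$ of $\{v_j\}$ satisfies $g_{k,i}(w,x^\nu_k)\le\varepsilon_k$. Also $w\in C$, so $w\in C^\nu_{n+1}$. Lemma 2.5 completes the proof. □

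**Theorem 3.3.** *Let $E$ be uniformly convex and uniformly smooth, let $C\subset E$ be closed and convex with $x_1\in C$, and let $f$ satisfy* (A1)–(A4). *Let $\{\alpha_k\}\subset[0,1)$, $r_k>0$ and $n\ge1$. Then the following hold for* (1.1).

- (a) *On the equicontinuous admissible families, $x_{n+1}$ needs at most $m_n$ limits.*
- (b) *On the admissible families of continuous mappings, $x_{n+1}$ needs at most $n$ limits.*
- (c) *On all admissible families, $x_2$ and $\Pi_Fx_1$ need at most one limit.*

*Proof.* Divide $\{1,\dots,n\}$ into $m$ consecutive blocks. For (a), start a block at $1$ and at each $k\ge2$ with $\alpha_k=0$, so that $m=m_n$. For (b), use singletons, so that $m=n$.

Given $M_1,\dots,M_m\in\mathbb N$ and $0\le l\le m$, let $\nu_l$ be the schedule that equals $(\infty,0)$ on the first $l$ blocks and $(M_h,1/M_h)$ on the $h$-th block for $h>l$. Then $x^{\nu_0}_{n+1}$ is finitary and $x^{\nu_m}_{n+1}=x_{n+1}$. It suffices to show that

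$$\lim_{M_l\to\infty}x^{\nu_{l-1}}_{n+1}=x^{\nu_l}_{n+1}\qquad(1\le l\le m).$$

If $x_1\in F$, all these points equal $x_1$. Otherwise we apply Lemma 3.2. The steps before block $l$, and the first step of block $l$, satisfy (I). Block $l$ has further steps only in case (a). At such a step $\alpha_k>0$, and $x_k^{\nu_l}=x_k\ne x_1$ by Lemma 3.1(3), so (III) holds. The steps after block $l$ satisfy (II). This proves (a) and (b).

For $n=1$ only (I) is used, so no continuity is required for $x_2$. Finally, put $F_N=\bigcap_{i\le N}F(T_i)\cap EP(f)$. These closed convex sets decrease to $F$, so $\Pi_{F_N}x_1\to\Pi_Fx_1$ by Lemma 2.5. This proves (c). □

For the lower bounds, we make the process carry out prescribed operations on binary sequences. We order $\mathbb K$ coordinatewise, write $\mathbf 0$ for the zero sequence, and write $\beta|l$ for the word formed by the first $l$ digits of $\beta$. The notation $\tau\prec\beta$ means that $\beta$ begins with the word $\tau$.

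An *instruction* is a triple $(k,\tau,\sigma)$, where $k\in\mathbb N$ is its *level*, $\tau$ is a nonempty binary word, and $\sigma\in\mathbb K$. A countable list $\mathcal P$ of instructions *generates* a sequence $\beta_1,\beta_2,\dots$ in $\mathbb K$ if, for every $k$:

- (P1) whenever $(k,\tau,\sigma)\in\mathcal P$ and $\tau\prec\beta_k$, we have $\sigma\le\beta_{k+1}$;
- (P2) $\mathcal P$ contains instructions $(k,\beta_k|l,\sigma_l)$, $l\in\mathbb N$, with $\sigma_l\to\beta_{k+1}$.

A *wedge* is an intersection of two closed half-planes.

**Proposition 3.4.** *Let $E=C=\mathbb R^2$ be Euclidean, $f\equiv0$, $\alpha_1\in[0,1)$, and $\alpha_k=0$ for $k\ge2$. There are embeddings $c_k:\mathbb K\to[0,2]\times[0,1]$ with $c_1(\mathbf 0)=0$, a half-plane $W_0$, and a wedge $W(k,\tau,\sigma)$ for each instruction, with the following properties. All these sets contain a common point $c_\infty\in[0,2]\times[0,1]$. If $\mathcal P$ generates $\{\beta_k\}$ and $x_1=c_1(\beta_1)$, then* (1.1)*, applied to the metric projections onto $W_0$ and the wedges of $\mathcal P$, gives $x_k=c_k(\beta_k)$ for all $k$.*

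*Proof.* We denote points of the plane by $(t,h)$ and argue in five steps.

**Step 1.** Construct the embeddings and the sets.

Put $\theta=1-\alpha_1$, $h_1=0$, $h_2=\theta/2$, and $h_{k+1}=(1+h_k)/2$ for $k\ge2$. Define

$$\Delta_k=h_{k+1}-h_k,\qquad s_k=2-2^{-k},\qquad\gamma_k=2^{-k-1},\qquad\delta_k=\theta\,4^{-k-2}.$$

Then $\sum_k\Delta_k=1$ and $\Delta_k\ge\theta2^{-k}$. Hence

$$\delta_k\le\tfrac1{64},\qquad\gamma_k\Delta_j\ge4\delta_k\quad(1\le j\le k+1).\tag{3.3}$$

Let $a_1=0$ and $a_{k+1}=a_k+s_k\Delta_k$, and put

$$\kappa_k(\beta)=\sum_{e\ge1}\beta(e)\delta_k^{\,e}\in[0,2\delta_k],\qquad c_k(\beta)=\big(a_k+\kappa_k(\beta),\,h_k\big).$$

Note that $a_k+2\delta_k<a_{k+1}<2$. Set $c_\infty=\lim_k(a_k,h_k)$ and $W_0=\{h\ge1\}$.

Given $(k,\tau,\sigma)$ with $\tau$ of length $l$, put

$$\rho=\delta_k^{\,l+1},\qquad b=a_k+\kappa_k(\tau00\cdots)+3\rho,$$

$$s^+=\frac{a_{k+1}+\kappa_{k+1}(\sigma)-b}{\Delta_k},\qquad s^-=s_k-\gamma_k .$$

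We have $a_k<b\le a_k+2\delta_k$, so (3.3) gives $|s^+-s_k|\le\gamma_k/2$. In particular, $1\le s^-<s^+\le2$ and $s^+-s^-<1/2$. Define

$$L^+(t,h)=t-b-s^+(h-h_k),\qquad L^-(t,h)=L^+(t,h)+(s^+-s^-)(h-h_k+2\rho),$$

and let $W=W(k,\tau,\sigma)=\{L^+\ge0,\ L^-\ge0\}$. At heights $h\ge h_k-2\rho$, membership in $W$ is equivalent to $L^+\ge0$. At lower heights it is equivalent to $L^-\ge0$. Also $L^+(c_{k+1}(\sigma))=0$.

**Step 2.** Show that $c_j(\beta)\in W$ for $j\notin\{k,k+1\}$, and that $L^-(c_{k+1}(\beta))\ge0$, for all $\beta$.

Since $L^\pm$ increase with $t$, it suffices to treat $o_j=(a_j,h_j)$. We have

$$L^\pm(o_k)\ge-2\delta_k,\qquad L^+(o_{k+1})\ge-2\delta_k,\qquad L^\pm(o_{j+1})-L^\pm(o_j)=(s_j-s^\pm)\Delta_j .$$

For $j<k$, we have $s_j-s^\pm\le-\gamma_k$. Using (3.3) for $\Delta_{k-1}$, we get $L^\pm(o_j)\ge0$ for all $j<k$.

For $j>k$, we have $s_j-s^+\ge\gamma_k/2$. Using (3.3) for $\Delta_{k+1}$, we get $L^+(o_j)\ge0$, and hence $o_j\in W$, for all $j\ge k+2$.

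Finally, $L^-(o_{k+1})\ge-2\delta_k+\gamma_k\Delta_k\ge0$. It also follows that $c_\infty$ belongs to every wedge, and clearly $c_\infty\in W_0$.

**Step 3.** Show that $x=c_k(\beta)$ satisfies the following.

- (i) If $\tau\prec\beta$, then $-3\rho\le L^+(x)<0$, and $P_Wx$ is the projection of $x$ onto $\{L^+\ge0\}$.
- (ii) Otherwise, either $x\in W$, or $P_Wx$ is the projection of $x$ onto $\{L^-\ge0\}$.

Write $x=(t,h_k)$. When $L^\pm(x)<0$, projecting onto $\{L^\pm\ge0\}$ lowers the height by

$$|L^\pm(x)|\,\frac{s^\pm}{1+(s^\pm)^2},\qquad\text{where}\quad\frac25\le\frac{s^\pm}{1+(s^\pm)^2}\le\frac12 .$$

If this projection belongs to $W$, it equals $P_Wx$.

In case (i), $b-3\rho\le t\le b-\rho$. The projection onto $\{L^+\ge0\}$ lowers the height by at most $3\rho/2$, so it lies in $W$.

In case (ii), the first digit at which $\beta$ differs from $\tau$ gives $|t-(b-3\rho)|\ge\delta_k^{\,l}/2\ge32\rho$. If $t\ge b+29\rho$, then $x\in W$. If $t\le b-35\rho$, then $L^-(x)\le-34\rho$. The projection onto $\{L^-\ge0\}$ then lowers the height by more than $2\rho$, so it lies in $W$.

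**Step 4.** Put $z_k=c_k(\beta_k)=(t_k,h_k)$, and let $D_k$ be the set defined by all the cuts at step $k$ when $x_k=z_k$. Show that $z_j\in D_k$ for all $j>k$.

Put $\theta_1=\theta$, and $\theta_k=1$ for $k\ge2$. The cut of a projection $P=P_W$ is

$$\langle z-z_k,\,Pz_k-z_k\rangle\ge\tfrac{\theta_k}2\|Pz_k-z_k\|^2 .$$

It always contains $W$, and it is the whole plane if $z_k\in W$. If $Pz_k$ is the projection onto a half-plane $\{L\ge0\}$ with $L(z_k)<0$, the cut is

$$L(z)\ge(1-\theta_k/2)\,L(z_k).\tag{3.4}$$

For $W_0$ this reads $h\ge h_{k+1}$, which holds at every $z_j$ with $j>k$.

By Step 2, a wedge of level other than $k-1$ and $k$ contains $z_k$. A wedge of level $k-1$ contains every $z_j$ with $j>k$. A wedge $W(k,\tau,\sigma)$ contains every $z_j$ with $j\ge k+2$. It remains to test $z_{k+1}$ against the cut of this last wedge.

If $\tau\prec\beta_k$, then (P1) gives $L^+(z_{k+1})\ge L^+(c_{k+1}(\sigma))=0$, so $z_{k+1}\in W$. Otherwise, by Step 3(ii), the cut contains $\{L^-\ge0\}$, and this half-plane contains $z_{k+1}$ by Step 2.

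**Step 5.** Show that $z_{k+1}=P_{D_k}x_1$.

Let $z=(t,h)\in D_k$. The cut of $W_0$ gives $h\ge h_{k+1}$. For the $l$-th instruction in (P2), Step 3(i) and (3.4) give $L^+(z)\ge-3\delta_k^{\,l+1}$. As $l\to\infty$, we have $b\to t_k$ and $s^+\to(t_{k+1}-t_k)/\Delta_k>0$. Therefore

$$t\ge t_k+\frac{t_{k+1}-t_k}{\Delta_k}(h-h_k)\ge t_{k+1}.$$

Thus $z\ge z_{k+1}\ge x_1$ coordinatewise. Since $z_{k+1}\in D_k$, the claim follows.

By induction, $C_{k+1}=D_1\cap\dots\cap D_k$. This set contains $z_{k+1}$ by Step 4, so $x_{k+1}=z_{k+1}$ by Step 5. □

**Theorem 3.5.** *Let $\{\alpha_k\}\subset[0,1)$ and $n\ge1$ be arbitrary. Take $C=E$, $f\equiv0$ and $x_1=0$ in* (1.1).

- (a) *In Euclidean $\mathbb R^3$, on the admissible families of metric projections onto intersections of at most two closed half-spaces, $x_{n+1}$ needs exactly $m_n$ limits. If $\alpha_2=\dots=\alpha_n=0$, the same holds in $\mathbb R^2$.*
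- (b) *In $\mathbb R$, on the admissible families of continuous mappings, $x_{n+1}$ needs exactly $n$ limits.*
- (c) *In $\ell^2$, on all admissible families, no finite number of limits suffices for $x_{n+1}$ if $n\ge2$.*

*Proof.* By Theorem 3.3, only the lower bounds remain.

For a word $\tau$, define $Q\tau\in\mathbb K$ by letting $(Q\tau)(e)=1$ exactly when $\tau$ has the digit $0$ in some position $\pi(e,j)$. Then $Q(\beta|l)\le Q\beta$ and $Q(\beta|l)\to Q\beta$. For $\beta\in\mathbb K$, let $\mathcal P^\beta$ consist of

$$(1,\mathbf 0|l,Q(\beta|l))\quad(l\ge1)\qquad\text{and}\qquad(k,\tau,Q\tau)\quad(k\ge2,\ \tau\text{ any nonempty word}),$$

listed in an order independent of $\beta$. Each entry depends on finitely many digits of $\beta$. The list generates $\beta_1=\mathbf 0$ and $\beta_{k+1}=Q^k\beta$ for $k\ge1$.

**Step 1.** Show that (a) holds.

Take the sets of Proposition 3.4 for $\mathcal P^\beta$ and the given $\alpha_1$, and keep the notation $z_j$, $D_j$, $\theta$ of its proof. Replace each set $W$ by $W\times\mathbb R$, and add the half-space $\mathbb R^2\times[\Lambda,\infty)$. Choose $\Lambda>0$ so that $\alpha_k\theta^2\Lambda^2\ge80$ whenever $2\le k\le n$ and $\alpha_k>0$.

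By (1.2), each cut restricts only the first two coordinates or only the third. Hence $C_k=C'_k\times C''_k$ and $x_k=(x'_k,\xi_k)$, where $x_k'=P_{C_k'}0$. Since $C''_2=[\theta\Lambda/2,\infty)$, we have $\xi_k\ge\theta\Lambda/2$ for $k\ge2$. The planar cuts are

$$\|z'-P_Wx'_k\|^2\le\|z'-x'_k\|^2+\alpha_k\big(\|P_Wx'_k\|^2+\xi_k^2\big).\tag{3.5}$$

We claim that, for $1\le k\le n$,

$$\{z_j:j>m_k\}\subset C'_{k+1}\subset D_{m_k},\qquad\text{and hence}\qquad x'_{k+1}=z_{m_k+1}.$$

For $k=1$ we have $\xi_1=0$ and $C'_2=D_1$. Let $k\ge2$. If $\alpha_k=0$, then $m_k=m_{k-1}+1$, $x'_k=z_{m_k}$ and $C'_{k+1}=C'_k\cap D_{m_k}$, as required. If $\alpha_k>0$, then $m_k=m_{k-1}$, and

$$\|z_j-P_Wx'_k\|^2\le\big(\|z_j-c_\infty\|+\|x'_k-c_\infty\|\big)^2\le20\le\alpha_k\xi_k^2 .$$

So every $z_j$ satisfies (3.5), and the claim follows again.

With $m=m_n$, the first coordinate of $x_{n+1}$ is therefore $a_{m+1}+\kappa_{m+1}(Q^m\beta)$. It is at least $a_{m+1}+\delta_{m+1}$ exactly when $\beta\in A_m$. By Lemmas 2.8 and 2.9, $m-1$ limits do not suffice. If $\alpha_2=\dots=\alpha_n=0$, Proposition 3.4 gives the same first coordinate directly in the plane.

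**Step 2.** Show that (b) holds.

If $x_k=t\ge0$ and $Tt=t+d$ with $d>0$, the cut (1.2) is

$$z\ge\psi_k(t,d):=(1-\alpha_k)\Big(t+\frac d2\Big)-\frac{\alpha_kt^2}{2d}.$$

For $w>t$, the equation $\psi_k(t,d)=w$ has a unique positive solution $d_k(t,w)$, and this solution is continuous in $(t,w)$. Put

$$w_k(\omega)=k-1+\sum_{e\ge1}\omega(e)3^{-e}\in[k-1,\,k-\tfrac12]\qquad(\omega\in\mathbb K).$$

By compactness, there is $M\ge1$ with $d_k(w_k(\omega),w_{k+1}(\sigma))\le M$ for all $k\le n$ and $\omega,\sigma\in\mathbb K$. Fix any $\Lambda\ge n+M$.

Let $(k,\tau,\sigma)$ be an instruction with $k\le n$. By Tietze's theorem, there is a continuous $d:\mathbb R\to(0,M]$ such that

- $d(t)=d_k(t,w_{k+1}(\sigma))$ if $t=w_k(\omega)$ with $\tau\prec\omega$;
- $d(t)=1$ at all other points of $\bigcup_{j\le n}w_j(\mathbb K)$.

Associate with the instruction the mapping $Tt=\min\{t+d(t),\Lambda\}$. It is continuous, $F(T)=\{\Lambda\}$, and $|Tt-\Lambda|\le|t-\Lambda|$.

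Suppose that $\mathcal P$ generates $\{\beta_k\}$ with $\beta_1=\mathbf 0$, and use the mappings of its instructions of level at most $n$. We have $x_1=w_1(\beta_1)$. If $k\le n$ and $x_k=w_k(\beta_k)$, an instruction $(k,\tau,\sigma)$ with $\tau\prec\beta_k$ gives the cut $z\ge w_{k+1}(\sigma)$. Every other cut has left endpoint $\psi_k(x_k,1)\le x_k+\frac12\le k$. By (P1), (P2) and induction,

$$C_{k+1}=[w_{k+1}(\beta_{k+1}),\infty),\qquad x_{k+1}=w_{k+1}(\beta_{k+1})\qquad(k\le n).\tag{3.6}$$

For $\mathcal P=\mathcal P^\beta$, we get $x_{n+1}\ge n+\frac13$ exactly when $\beta\in A_n$. Lemmas 2.8 and 2.9 give (b).

**Step 3.** Show that, for every Borel set $B'\subset\mathbb R$, there is $G:\mathbb R\to\ell^2(\mathbb N^2)$ with closed graph such that $\|G(t)\|^2=\frac13$ for all $t$, and $\langle G(t),\mathbf e_{1,2}\rangle=0$ exactly when $t\in B'$. Here $\{\mathbf e_{j,l}\}$ is the standard basis.

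Apply Lemma 2.7(2) to $B'$ and to its complement, and prefix the sequences in the two closed sets by $1$ and $2$, respectively. This gives a closed set $Z\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\zeta:Z\to\mathbb R$ such that $\mu(1)=1$ if $\zeta(\mu)\in B'$, and $\mu(1)=2$ otherwise. Define

$$G(\zeta(\mu))=\sum_{j\ge1}2^{-j}\mathbf e_{j,\mu(j)}\qquad(\mu\in Z).$$

Only closedness needs proof. Suppose that $\zeta(\mu_l)\to t$ and $G(\zeta(\mu_l))\to v$. Since the second sequence is Cauchy, each coordinate of $\mu_l$ is eventually constant. Thus $\mu_l\to\mu\in Z$, and then $t=\zeta(\mu)$ and $v=G(t)$.

**Step 4.** Show that (c) holds.

Choose a Borel set $B\subset\mathbb K$ of no finite class, and take $G$ from Step 3 for $B'=w_n(B)$. Identify $\ell^2$ with $\mathbb R\oplus\ell^2(\mathbb N^2)$.

In the definition of $\mathcal P^\beta$, replace the operation $\tau\mapsto Q\tau$ by $\tau\mapsto\tau00\cdots$ throughout. The new list generates $\mathbf 0,\beta,\beta,\dots$. For each mapping $T$ that Step 2 assigns to this list, use the mapping $(t,v)\mapsto(Tt,0)$. Add one further mapping,

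$$S(t,v)=(1-\chi(t))\big(\min\{t+1,\Lambda\},0\big)+\chi(t)\big(\Lambda,G(t)\big).$$

Here $\chi:\mathbb R\to[0,1]$ is continuous, equals $1$ on $[n-1,n-\frac12]$, and vanishes outside $(n-\frac32,n)$.

Since $G$ is bounded, $S$ is continuous where $\chi(t)=0$. Where $\chi(t)>0$, its graph is closed because that of $G$ is. So $S$ is closed. Put $p=(\Lambda,0)$. Since $\Lambda\ge n+1$, we have $\|S(t,v)-p\|<|t-\Lambda|$ for $t\ne\Lambda$, while $S(\Lambda,v)=p$. Hence $S$ is quasi-nonexpansive with $F(S)=\{p\}$, and the family is admissible.

At a step $k<n$, the point $t=w_k(\beta_k)$ satisfies $\chi(t)=0$. The cut of $S$ then only requires the first coordinate to be at least $\psi_k(t,1)\le k$, so it is redundant. Since $n\ge2$, (3.6) gives $x_n=(t,0)$ with $t=w_n(\beta)$.

At step $n$ we have $Sx_n=(\Lambda,G(t))$. For large $\Lambda$, the point of least norm in the cut of $S$ is

$$\lambda\,\big(\Lambda-t,\,G(t)\big),\qquad\lambda=\frac{(1-\alpha_n)(\Lambda^2+\frac13)-t^2}{2\big((\Lambda-t)^2+\frac13\big)}.$$

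As $\Lambda\to\infty$, $\lambda\to(1-\alpha_n)/2$ uniformly for $t\in[0,n]$. We may therefore choose $\Lambda$, independently of $\beta$, so that $\lambda(\Lambda-t)\ge n+1$. This point then satisfies all other cuts of steps $1,\dots,n$, so it is $x_{n+1}$.

Consequently, $\langle x_{n+1},(0,\mathbf e_{1,2})\rangle=0$ exactly when $\beta\in B$. Lemma 2.8 gives (c). □

**Remark 3.6.** The two parts of the argument explain the role of the Halpern term. When $\alpha_k=0$, an arbitrarily small displacement $T_ix_k-x_k$ gives a cut passing almost through $x_k$, and its direction can decide where $x_{k+1}$ lies. Proposition 3.4 uses such cuts to read infinitely many digits of $x_k$ in one step. When $\alpha_k>0$ and $x_k\ne x_1$, the last term in (1.2) moves these cuts far away.

## 4. Applications

We now answer Question 1. Let $x^N_n$ be the iterates of (1.1) when the supremum is restricted to $i\le N$.

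**Theorem 4.1.** *Assume the hypotheses of Theorem 3.3.*

- (a) *Let $\alpha_k>0$ for all $k\ge2$, and let $\mathcal T$ be admissible and equicontinuous. Then $x^N_n\to x_n$ as $N\to\infty$, for each $n$. If also $\alpha_k\to0$ and $\inf_kr_k>0$, then*
$$\lim_{N\to\infty}\ \sup_{n\ge1}\|x^N_n-x_n\|=0.$$
- (b) *Let $\alpha_n=0$ for some $n\ge2$. For $E=C=\mathbb R^3$, $f\equiv0$ and $x_1=0$, there is an admissible family of metric projections for which $x^N_{n+1}$ does not converge to $x_{n+1}$.*

*Proof.* (a) We may assume that $x_1\notin F$. Apply Lemma 3.2 to the constant schedules $(N,0)$ and $(\infty,0)$. The first step satisfies (I), and the others satisfy (III) by Lemma 3.1(3). This gives convergence for each $n$.

Under the additional assumptions, $x_n\to q=\Pi_Fx_1$ by [5, Theorem 3.1]. Suppose that the convergence in $N$ is not uniform. Then there are $N_j\to\infty$ and $l_j$ such that $\inf_j\|x^{N_j}_{l_j}-x_{l_j}\|>0$. By the first part, $l_j\to\infty$. For fixed $n$ and large $j$, Lemma 2.2 and the nesting of the sets give

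$$\phi\big(q,x^{N_j}_{l_j}\big)\le\phi(q,x_1)-\phi\big(x^{N_j}_{l_j},x_1\big)\le\phi(q,x_1)-\phi\big(x^{N_j}_n,x_1\big).$$

Let $j\to\infty$ and then $n\to\infty$. By Lemma 2.1, $x^{N_j}_{l_j}\to q$. Since also $x_{l_j}\to q$, we have a contradiction.

(b) Each $x^N_{n+1}$ is finitary, whereas $m_n\ge2$. Apply Theorem 3.5(a). □

**Remark 4.2.** Part (a) covers every admissible family of nonexpansive mappings in a Hilbert space. It also covers generalized projections $T_i=\Pi_{K_i}$ in $E$, where the sets $K_i\subset C$ are closed and convex and $\bigcap_iK_i\cap EP(f)\ne\emptyset$. Indeed, Lemma 2.3 applied to the zero bifunction on $K_i$ shows that $\Pi_{K_i}$ is of firmly nonexpansive type, and Lemma 2.4 gives equicontinuity.

Our second application concerns one explicit feasibility problem. Write $\beta'$ for the Turing jump of $\beta$, and $\mathbf 0^{(n)}$ for the $n$-th jump of $\mathbf 0$. Coding a noncomputable set in the digits of a monotone limit goes back to Specker [18].

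**Theorem 4.3.** *Let $E=C=\mathbb R^2$ be Euclidean, $f\equiv0$, $x_1=0$ and $\alpha_k\equiv0$. There is a computable sequence of sets $K_i$, each given by at most two linear inequalities with rational coefficients, such that* (1.1) *with $T_i=P_{K_i}$ has the following properties:*

1. *$P_Fx_1=(\frac53,1)$ and $\|x_{n+1}-P_Fx_1\|\le\sqrt5\cdot2^{-n}$ for all $n\ge1$;*
2. *the first coordinate of $x_{n+1}$ is Turing equivalent to $\mathbf 0^{(n)}$ for all $n\ge1$.*

*Proof.* For a word $\tau$ of length $l$, let $\tau'(e)=1$ exactly when $e\le l$ and the $e$-th oracle machine halts on input $e$ within $l$ steps, consulting only the digits of $\tau$. Then $(\beta|l)'\le\beta'$ and $(\beta|l)'\to\beta'$. Hence the list of all instructions $(k,\tau,\tau')$ generates $\mathbf 0,\mathbf 0',\mathbf 0'',\dots$.

Apply Proposition 3.4, with $\theta=1$. The coefficients of $W(k,\tau,\tau')$ are rational and computable from $k$ and $\tau$. We obtain

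$$x_{n+1}=\Big(a_{n+1}+\sum_{e\ge1}\mathbf 0^{(n)}(e)\,4^{-(n+3)e},\ \ 1-2^{-n}\Big),$$

where $a_{n+1}$ is rational. The sum is computable from its digits. Conversely, the gaps between the possible values allow the digits to be read successively from rational approximations. This proves (2).

Finally, $\lim_ka_k=\sum_{k\ge1}(2-2^{-k})2^{-k}=\frac53$. The first coordinate of $x_{n+1}$ lies in $[a_{n+1},\frac53]$, an interval of length at most $2\cdot2^{-n}$. This gives the estimate in (1), and the limit is $P_Fx_1$ by [5, Theorem 3.1]. □

## References

[1] Ya.I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: A.G. Kartsatos (Ed.), Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York, 1996, 15–50.

[2] J. Ben-Artzi, A.C. Hansen, O. Nevanlinna, M. Seidel, Can everything be computed? On the solvability complexity index and towers of algorithms, arXiv:1508.03280 (2015).

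[3] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[4] V. Brattka, G. Gherardi, A. Pauly, Weihrauch complexity in computable analysis, arXiv:1707.03202 (2017).

[5] P. Cholamjiak, S. Suantai, A modified Halpern-type iteration process for an equilibrium problem and a family of relatively quasi-nonexpansive mappings in Banach spaces, J. Nonlinear Sci. Appl. 3 (2010) 309–320.

[6] W.-Q. Deng, Relaxed Halpern-type iteration method for countable families of totally quasi-$\phi$-asymptotically nonexpansive mappings, J. Inequal. Appl. 2013 (2013), Article 367.

[7] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[8] A.C. Hansen, On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators, J. Amer. Math. Soc. 24 (2011) 81–124.

[9] T. Ibaraki, Y. Kimura, W. Takahashi, Convergence theorems for generalized projections and maximal monotone operators in Banach spaces, Abstr. Appl. Anal. 2003 (2003) 621–629.

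[10] S. Kamimura, W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space, SIAM J. Optim. 13 (2002) 938–945.

[11] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[12] Y. Kimura, W. Takahashi, On a hybrid method for a family of relatively nonexpansive mappings in a Banach space, J. Math. Anal. Appl. 357 (2009) 356–363.

[13] C. Martinez-Yanes, H.K. Xu, Strong convergence of the CQ method for fixed point iteration processes, Nonlinear Anal. 64 (2006) 2400–2411.

[14] E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, Log. Methods Comput. Sci. 11 (2015), no. 4; arXiv:1506.05127.

[15] X. Qin, Y.J. Cho, S.M. Kang, Convergence theorems of common elements for equilibrium problems and fixed point problems in Banach spaces, J. Comput. Appl. Math. 225 (2009) 20–30.

[16] X. Qin, Y.J. Cho, S.M. Kang, H. Zhou, Convergence of a modified Halpern-type iteration algorithm for quasi-$\phi$-nonexpansive mappings, Appl. Math. Lett. 22 (2009) 1051–1055.

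[17] S.M. Robinson, Stability theory for systems of inequalities. Part I: Linear systems, SIAM J. Numer. Anal. 12 (1975) 754–769.

[18] E. Specker, Nicht konstruktiv beweisbare Sätze der Analysis, J. Symbolic Logic 14 (1949) 145–158.

[19] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008) 276–286.

[20] W. Takahashi, K. Zembayashi, Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces, Nonlinear Anal. 70 (2009) 45–57.
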